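# The worst-case convergence time of the Iterated Prisoner's Dilemma game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents at the vertices of a connected graph repeatedly play the Prisoner's Dilemma along uniformly random edges, using the Pavlov rule. Cooperation eventually becomes universal, but on the complete graph this takes exponential time. We determine how much slower it can be. Over all connected graphs on $n$ vertices and all initial states, the largest expected absorption time lies between $2^n$ and $2^{n+O(\log^8 n)}$. The lower bound comes from the star. More precisely, we bound the time on every connected graph by $2^{n-h}$, up to an explicit error in the exponent, where $h$ is half the harmonic index of the graph. Unbalanced complete bipartite graphs show that the coefficient of $h$ is best possible.

**Keywords:** Prisoner's Dilemma, Pavlov rule, absorption time, cancellative system, harmonic index

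## 1 Introduction

A population can learn to cooperate even though each member follows only a simple local rule. A standard example, from the co-learning framework of Shoham and Tennenholtz [10], is the Iterated Prisoner's Dilemma under the *Pavlov* rule, also called win-stay lose-shift. On a connected interaction graph this process always reaches the state in which everyone cooperates. How long it takes depends on the graph.

Following experiments by Kittock [8], Dyer, Goldberg, Greenhill, Istrate and Jerrum [3] proved that $O(n\log n)$ steps suffice on the cycle. They also proved that $c^n$ steps are needed on the complete graph, for some $c>1$, and proposed the study of other graphs. Mossel and Roch [9] obtained exponential lower bounds for stars, for certain bounded-degree trees and for good expanders. Later work treats adversarial schedules [7] and less forgiving rules on the cycle [4].

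These results leave open how large a lower bound of this kind can be. The only general upper bound that we know of is $2^{O(n\log n)}$, obtained by waiting for a suitable sequence of $O(n)$ edges. The fact that there are $2^n$ states gives no better bound by itself, since hitting times of a Markov chain can far exceed its number of states.

In this note we show that the worst case is $2^n$, up to a quasi-polynomial factor. Thus, if the graph may be changed, the constant $c$ of [3] can be raised to any value below 2, and to no value above 2. The slow example is the star, whose expected absorption time is exponentially larger than that of the complete graph. Most of the work goes into showing that no other graph is substantially slower.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph on $n\ge5$ vertices. A *state* is a vector $x\in\mathbb F_2^V$, where 0 stands for cooperation and 1 for defection. To *play* the edge $e=\{u,v\}$ is to replace both $x(u)$ and $x(v)$ by $x(u)+x(v)$. The *Pavlov process* plays an independent uniformly random edge at each step. This is the process of [3], written additively.

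The *absorption time* $\tau$ is the number of steps taken to reach the zero state. Define

$$T(G)=\max_x \mathbf E_x[\tau],\qquad h=h(G)=\sum_{\{u,v\}\in E}\frac1{\deg u+\deg v}.$$

The quantity $2h$ is known as the *harmonic index* of $G$ [5]. Logarithms are to base 2, and all implied constants are absolute.

**Theorem 1** *Every connected graph $G$ on $n\ge5$ vertices satisfies*

$$\log T(G)\le n-h+O\big(h^{3/4}\log^2 n+\log^5 n\big).$$

*In particular, $T(G)\le 2^{\,n-h/2+O(\log^8 n)}$.*

**Theorem 2** *Let $n\ge5$. For $1\le j<n$ we have $T(K_{j,n-j})\ge2^{n-j}$. The star satisfies $T(K_{1,n-1})\ge 2^n$, and from every nonzero state its absorption time exceeds $2^n/n$ with probability $1-O(n^{-1/2})$.*

Together the theorems give

$$2^n\le\max_G T(G)\le 2^{\,n+O(\log^8n)}.$$

They also show that the coefficient of $h$ in the first bound of Theorem 1 is sharp. Indeed $h(K_{j,n-j})=j(n-j)/n$, so if $j=o(n)$ and $j/\log^8n\to\infty$ then

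$$\log T(K_{j,n-j})=n-(1+o(1))\,h.$$

Finally, Theorem 1 restricts the shape of a slowest graph. A regular graph has $h=n/4$, and hence $T(G)\le2^{3n/4+o(n)}$. Any graph with $T(G)\ge2^n$ has $h=O(\log^8n)$. Since $h\ge |E|/(2\max_v\deg v)$, such a graph has a single vertex meeting a fraction $\Omega(1/\log^8n)$ of all its edges.

## 3 Absorption on an arbitrary graph

Playing an edge is a linear map over $\mathbb F_2$, so the process is a cancellative system in the sense of Griffeath [6]. We use this as follows. At very rare times we randomise a few coordinates near a defector. Given suitable partial information, the state is then uniform on an affine subspace. A potential function shows that, with constant probability, this subspace comes to contain a state which is close to one that will be absorbed. That state has conditional probability at least $2^{-n}$. Lastly, the interventions are so rare that removing them has little effect, even on exponentially small probabilities.

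Two of these ideas have precedents. Bramson, Ding and Durrett [1] use local random choices to randomise parities in cancellative systems. Following a random set on which a chain is conditionally uniform is familiar from the duality theory of Diaconis and Fill [2].

It is convenient to allow idle steps. A *word* is a finite sequence over the alphabet $E\cup\{\circ\}$, where playing $\circ$ does nothing. The alphabet has size $q=|E|+1\le n^2$. The *matrix* $M_w$ of a word $w$ is the linear map obtained by playing its letters in order. For an edge $e$, the difference between $M_e$ and the identity has rank 2.

A *random word* has independent uniform letters. Let $p_t(x)$ be the probability that a random word of length $t$ takes $x$ to 0. This is nondecreasing in $t$. Idle steps only delay absorption, so by considering successive blocks of $t$ steps we obtain

$$T(G)\le \frac{t}{\min_x p_t(x)}.\tag{1}$$

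We write $\mathbf 1_v$ for the unit vector at $v$, and $\langle S\rangle$ for the space of states which vanish outside $S\subseteq V$. Put $\lambda=\lceil\log n\rceil$.

### 3.1 Local changes

We first show that a single defector gives almost complete control over its surroundings.

**Lemma 1** *Let $Q\subseteq V$ induce a connected subgraph, with $|Q|\ge3$. Suppose that $x$ is not identically zero on $Q$, that $z$ agrees with $x$ outside $Q$, and that $z$ takes equal values at the ends of some edge $e\subseteq Q$. Then $z=M_wx$ for a nonempty word $w$ consisting of at most $3|Q|$ edges inside $Q$.*

**Proof.** If $x$ is identically 1 on $Q$, begin by playing any edge inside $Q$. This leaves a defector in $Q$, and serves only to make the word nonempty. Next, in at most $|Q|-1$ steps, spread defection to the whole of $Q$.

Order $Q$ as $v_1,v_2,\dots$ so that $e=\{v_1,v_2\}$ and every initial segment is connected. For $j=|Q|,\dots,3$, do the following if $z(v_j)=0$. Among $v_1,\dots,v_{j-1}$ choose a neighbour $u$ of $v_j$ and a neighbour $u'$ of $u$. Play $\{u,v_j\}$ and then $\{u,u'\}$. The net effect is to set $v_j$ to 0.

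Finally, play $e$ if $z$ vanishes on it. At most $1+(|Q|-1)+2(|Q|-2)+1$ edges have been played. □

The condition on $e$ cannot be dropped, since the last edge played always has equal values at its ends. It can be avoided if we only wish to compare absorption probabilities.

**Lemma 2** *Let $d\ge1$ be an integer. Suppose that $x(u)=1$ and that $v$ is within distance $d$ of $u$, where $v=u$ is allowed. Then, for all $t$,*

$$p_{t+12d}(x)\ge q^{-12d}\,p_t(x+\mathbf 1_v).$$

**Proof.** Let $z=x+\mathbf 1_v$. Choose a connected set $Q$ containing $u$ and $v$, with $3\le|Q|\le d+2$. If $z$ vanishes on $Q$, then Lemma 1 takes $x$ to $z$ in at most $12d$ steps, and we are done.

Otherwise $z$ cannot be absorbed until an edge meeting $Q$ has been played. Therefore

$$p_t(z)=\sum_w q^{-|w|}\sum_{e:\,e\cap Q\neq\emptyset}q^{-1}\,p_{t-|w|-1}(M_eM_wz),\tag{2}$$

where $w$ ranges over words of length less than $t$ with no letter meeting $Q$. For each such $w$, let $e_w$ be an edge giving the largest term of the inner sum, and put $z_w=M_{e_w}M_wz$. The inner sum is at most $p_{t-|w|-1}(z_w)$.

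The states $M_wx$ and $z_w$ agree outside $Q\cup e_w$. The first has a defector at $u$, and the second has equal values on $e_w$. By Lemma 1, a nonempty word $w'$ of length at most $3(d+3)\le12d$ takes the first to the second. Every letter of $w'$ meets $Q$, because $Q\cup e_w$ has at most one vertex outside $Q$.

If a sequence of letters begins with $ww'$, then $w$ is its longest prefix avoiding $Q$. These events are therefore disjoint for different $w$, and

$$p_{t+12d}(x)\ge\sum_w q^{-|w|-12d}\,p_{t-|w|-1}(z_w).$$

Comparison with (2) proves the lemma. □

The cost in Lemma 2 grows with distance, so we divide $V$ into *cells* of small diameter. Distances are always measured in $G$, and a cell need not induce a connected subgraph.

**Lemma 3** *For every integer $d\ge\lambda$, the set $V$ can be partitioned into at most $\lceil36h\lambda/d\rceil$ cells of diameter at most $3d$.*

**Proof.** Call $v$ a *peak* if all its neighbours have degree at most $2\deg v$. The edges at a peak contribute at least $1/3$ to $h$, so there are at most $6h$ peaks. From any other vertex we can move to a neighbour of more than twice the degree. Hence every vertex is within distance $\lambda$ of a peak.

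Join two peaks if their distance is at most $2\lambda+1\le3\lambda$. Since $G$ is connected, so is the resulting graph on the peaks. Traversing a spanning tree of it gives a walk in $G$ which visits every peak and has at most $36h\lambda$ vertices, counted with repetition.

Cut this walk into at most $\lceil36h\lambda/d\rceil$ segments of at most $d$ vertices. Assign each vertex of $G$ to a segment within distance $\lambda$. Two vertices assigned to the same segment are within distance $d+2\lambda\le3d$. □

Now let $A=x+U$ be an affine subspace of $\mathbb F_2^V$. We call the linear space $U$ its *direction*. Its *support* $S$ is the set of vertices at which some member of $A$ takes the value 1. Thus both $A$ and $U$ lie in $\langle S\rangle$. For a linear map $F$, define the *deficiency*

$$\delta_F(A)=\dim F\langle S\rangle-\dim FU.$$

If the deficiency is zero, then $F$ sends some member of $A$ to 0. The next lemma shows that a small deficiency is almost as useful.

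**Lemma 4** *Suppose that $V$ is partitioned into at most $k'$ cells of diameter at most $d$, where $d\ge1$ is an integer. Let $\rho\ge0$ be an integer, and put $b=12(\rho d+k')$. If $A$ is an affine subspace and $F$ is the matrix of a random word of length $t$, then*

$$\sum_{x\in A}p_{t+b}(x)\ge n^{-3b}\,\mathrm{Prob}[\delta_F(A)\le\rho].$$

**Proof.** Call $z$ a *variant* of $x$ if it can be obtained from $x$ in two stages. First flip at most $\rho$ coordinates, each within distance $d$ of a current defector. Then change at most $k'$ ones to zeros. We claim that if $\delta_F(A)\le\rho$, then $F$ sends some variant of some $x\in A$ to 0.

To see this, maintain a nonempty affine subspace $A'\subseteq A$, with direction $U'$, and disjoint subsets $J_1,J_2$ of the support $S$ of $A$. Initially $A'=A$ and $J_1=J_2=\emptyset$. Write

$$Z=F\big(U'+\langle J_1\cup J_2\rangle\big).$$

While the support of $A'$ contains a vertex $v$ with $F\mathbf 1_v\notin Z$, proceed as follows.

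* If the cell of $v$ contains no vertex of $J_1$, add $v$ to $J_1$ and replace $A'$ by $\{x\in A':x(v)=1\}$.
* Otherwise, add $v$ to $J_2$.

No vertex is chosen twice, so the procedure stops, and $|J_1|\le k'$. In the first case, adding $v$ raises $\dim Z$ by 1 and restricting $A'$ lowers it by at most 1. In the second case $\dim Z$ rises by 1. Since $Z$ starts as $FU$ and stays inside $F\langle S\rangle$, we have $|J_2|\le\delta_F(A)\le\rho$.

At the end $FA'\subseteq Z$. Take any $x'\in A'$ and write $Fx'=F(x''+y)$, with $x''\in U'$ and $y\in\langle J_1\cup J_2\rangle$. Then $x=x'+x''$ lies in $A'$, and $F(x+y)=0$. Moreover $x$ is 1 on $J_1$, and every vertex of $J_2$ shares a cell with a vertex of $J_1$. Making the required flips in $J_2$ first, and then those in $J_1$, shows that $x+y$ is a variant of $x$. This proves the claim.

By the union bound,

$$\mathrm{Prob}[\delta_F(A)\le\rho]\le\sum_{x\in A}\ \sum_{z\text{ a variant of }x}p_t(z).$$

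Each $x$ has at most $(n+1)^{\rho+k'}\le n^b$ variants. Apply Lemma 2 to each flip, with distance $d$ in the first stage and distance 1 in the second. This gives $p_t(z)\le q^bp_{t+b}(x)\le n^{2b}p_{t+b}(x)$ for every variant $z$ of $x$, and the result follows. □

### 3.2 The analysis

We now construct a subspace of small deficiency. The first step is to find a time scale beyond which the rank of a random word falls slowly. Let $r(t)$ be the expected rank of the matrix of a random word of length $t$.

**Lemma 5** *There is an integer $\ell\ge1$ with the following properties, where $r=r(\ell)$.*

*(a) $\ell\,2^r\le2n^4\,2^{n-h}$.*

*(b) $r-r(t)\le\log(t/\ell)$ for all $t\ge\ell$.*

*(c) The matrix of a random word of length $\ell$ has rank greater than $r+4$ with probability at most $1/4$.*

**Proof.** Call an edge $e=\{u,v\}$ *early* in a word if it occurs, and does so before any other edge that meets it. Early edges are pairwise disjoint, and each gives a vector $\mathbf 1_u+\mathbf 1_v$ in the kernel of the matrix. In a random word of length $q^2$, the edge $e$ is early with probability at least

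$$\frac1{\deg u+\deg v-1}-\Big(1-\frac1q\Big)^{q^2}.$$

Summing over the edges gives $r(q^2)\le n-h+q\exp(-q)\le n-h+1$.

Choose $\ell\ge q^2$ to minimise $r(\ell)+\log\ell$. The minimum exists because this expression tends to infinity. Statements (a) and (b) follow at once.

For (c), let $B,B'$ be the matrices of independent random words of length $\ell$. The rank of $B'B$ is at most the smaller of their ranks. By Jensen's inequality and (b),

$$\mathbf E\big[(\operatorname{rank}B-r)^+\big]\le\mathbf E\big[(\operatorname{rank}B-\operatorname{rank}B')^+\big]\le r-r(2\ell)\le1.$$

Now apply Markov's inequality. □

Fix this $\ell$ and $r$, and set

$$a=\max\{\lambda,\lceil h^{1/4}\rceil\},\quad k=36a^2\lambda,\quad L=576a^2,\quad \eta=\frac1{8n^3},\quad N=8n^4q^L.$$

By Lemma 3, we may fix a partition of $V$ into at most $k$ cells of diameter at most $3a^2$. Fix also an initial state $x_0$.

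The *perturbed process* runs for $N$ rounds. For round $i$ we draw a random word of length $L$, called the *head*, and a random word of length $\ell$, called the *body*. We also toss a coin with success probability $\eta$. All these choices are independent. Let $B_i$ be the matrix of the body, and let $R_i$ be the matrix of the head followed by the body.

The round is *special* if its head is $\circ^L$ and its coin succeeds. This has probability $\varepsilon=\eta q^{-L}$, so $\varepsilon N=n$. In a special round $R_i=B_i$.

We define a state $Y_i$ together with an affine subspace $A_i$, whose direction is denoted $U_i$. Initially $Y_0=x_0$ and $A_0=\{x_0\}$. If round $i$ is not special, put

$$Y_i=R_iY_{i-1},\qquad A_i=R_iA_{i-1}.\tag{3}$$

If it is special, write $Y,A,U$ for $Y_{i-1},A_{i-1},U_{i-1}$, let $S$ be the support of $A$, and perform the following steps. Choices not described as random are made by a fixed rule which does not look at $Y$.

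1. Choose $I\subseteq S$ so that the vectors $B_i\mathbf 1_v$, for $v\in I$, form a basis of $B_i\langle S\rangle$ modulo $B_iU$. If $I$ is empty, use (3) and end the round.
2. Split $I$ into at most $k+|I|/64$ nonempty *groups*, each lying within one cell and having at most 64 vertices. Pick a group $J$ uniformly at random. Choose a vertex $u\in J$ and an edge $e$ containing $u$.
3. Inspect $Y(u)$, and let $A'=\{x\in A:x(u)=Y(u)\}$.
4. If $Y(u)=0$, put $Y_i=B_iY$ and $A_i=B_iA'$. If $Y(u)=1$, draw $y$ uniformly from $\langle J\rangle$ and put

$$Y_i=B_iM_e(Y+y),\qquad A_i=B_iM_e(A'+\langle J\rangle).$$

Let $\mathcal G_i$ consist of the heads, bodies and coins of all $N$ rounds, together with the groups picked and the values inspected in rounds $1,\dots,i$. The vectors $y$ are not included. Then $A_i$ is determined by $\mathcal G_i$, and

$$\text{given }\mathcal G_i,\text{ the state }Y_i\text{ is uniform on }A_i.\tag{4}$$

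This follows by induction. A uniform distribution on an affine subspace remains of that form when we condition on a coordinate, add an independent uniform element of a linear subspace, or apply a linear map.

Define

$$F_i=R_N\cdots R_{i+1}B_i .$$

This is the matrix of a random word of length $t_i=\ell+(N-i)(L+\ell)$. It is independent of $A_{i-1}$, whose construction uses only the first $i-1$ rounds. Finally, let

$$\rho=64k+\big\lceil4\log(N(L+1))\big\rceil=O(a^2\lambda).$$

**Lemma 6** *There is an index $i\in\{1,\dots,N\}$ such that*

$$\mathrm{Prob}\big[\dim U_{i-1}\le r+4\ \text{ and }\ \delta_{F_i}(A_{i-1})\le\rho\big]\ge\frac14 .$$

**Proof.** We use the potential

$$\psi_i=\dim\big(R_N\cdots R_{i+1}U_i\big).$$

It satisfies $\psi_0=0$ and $\psi_N\le n$, and it does not change when (3) is used. Put

$$\delta_i=\delta_{F_i}(A_{i-1}),\qquad \Delta_i=\operatorname{rank}B_i-\operatorname{rank}F_i\ge0 .$$

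Call round $i$ *deficient* if $\delta_i\ge\Delta_i+64k$. We will show that the potential rises quickly in special deficient rounds.

Condition on $\mathcal G_{i-1}$, and suppose that round $i$ is special. Then $\psi_{i-1}=\dim F_iU$. The choice of $I$ gives $B_i(U+\langle I\rangle)=B_i\langle S\rangle$, and hence

$$\dim F_i(U+\langle I\rangle)-\dim F_iU=\delta_i.\tag{5}$$

If $I$ is empty, the round is therefore not deficient, and the potential is unchanged. Suppose that $I$ is nonempty. For each group $J$, let

$$g(J)=\dim F_i(U+\langle J\rangle)-\dim F_iU\ge0.$$

The direction of $A'$ has codimension at most 1 in $U$, and $M_e$ differs from the identity by a map of rank 2. So $\psi_i-\psi_{i-1}$ is at least $-1$ if $Y(u)=0$, and at least $g(J)-3$ if $Y(u)=1$. Since $u\in S$, property (4) shows that $Y(u)=1$ with probability at least $1/2$. Thus

$$\mathbf E[\psi_i-\psi_{i-1}\mid\mathcal G_{i-1},J]\ge\tfrac12g(J)-3.\tag{6}$$

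By (5) and subadditivity of dimension, $\sum_Jg(J)\ge\delta_i$. Also, the kernel of $R_N\cdots R_{i+1}$ meets the image of $B_i$ in a space of dimension $\Delta_i$. It follows that

$$|I|=\dim B_i\langle S\rangle-\dim B_iU\le\big(\dim F_i\langle S\rangle+\Delta_i\big)-\dim F_iU=\delta_i+\Delta_i .$$

In a deficient round, the number of groups is therefore at most $(64k+\delta_i+\Delta_i)/64\le\delta_i/32$. So the average of $g(J)$ is at least 32. By (6), the expected change in potential is at least 13 in a special deficient round, and at least $-3$ in any special round.

Whether round $i$ is special depends only on its head and its coin. These are independent of $(A_{i-1},B_i,F_i)$, which determines whether it is deficient. Summing over the rounds, we obtain

$$n\ge\mathbf E[\psi_N]\ge\varepsilon\sum_{i=1}^N\big(16\,\mathrm{Prob}[\text{round }i\text{ is deficient}]-3\big).$$

As $\varepsilon N=n$, some round $i$ is deficient with probability at most $1/4$. Fix this $i$.

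Since $\ell\le t_i\le N(L+1)\ell$, Lemma 5(b) gives $\mathbf E[\Delta_i]=r-r(t_i)\le\log(N(L+1))$. So $\Delta_i>4\log(N(L+1))$ with probability at most $1/4$.

The space $U_{i-1}$ is zero if $i=1$, and otherwise lies in the image of $B_{i-1}$. By Lemma 5(c), its dimension exceeds $r+4$ with probability at most $1/4$. Outside these three exceptional events, both of the required inequalities hold. □

It remains to remove the perturbation. Let $X_i$ be the state obtained from $x_0$ by playing a random word of length $i(L+\ell)$.

**Lemma 7** *For $0\le i\le N$ and every function $f:\mathbb F_2^V\to[0,1]$,*

$$\mathbf E[f(X_i)]\ge\tfrac13\,\mathbf E[f(Y_i)]^{1+1/n}.$$

**Proof.** We first express the perturbed process as the playing of a word. Suppose that $Y(u)=1$ in step 4. Take shortest paths from $u$ to the other vertices of $J$, together with $e$ and, if necessary, one more vertex. This gives a connected set $Q\supseteq J\cup e$ with

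$$3\le|Q|\le3+63\cdot3a^2\le192a^2.$$

By Lemma 1, a word of length at most $L$ takes $Y$ to $M_e(Y+y)$. Pad it to length $L$ with idle letters, and substitute it for the head. In all other cases keep the original head. Every round $j$ now has a word $W_j$ of length $L+\ell$ with $Y_j=M_{W_j}Y_{j-1}$.

Condition on everything that happened before round $j$. The body $\beta$ of $W_j$ is uniform. Given $\beta$, the head of $W_j$ equals $w$ with probability $q^{-L}(1+\xi_j)$, where

$$\xi_j=\eta\big(\pi_\beta(w)-\mathbb 1[w=\circ^L]\big)$$

and $\pi_\beta$ is the distribution of the head used if the round is special. If we condition only on $W_1,\dots,W_{j-1}$, the same formula holds with an averaged distribution $\pi_\beta$. We use this version of $\xi_j$. The density of $(W_1,\dots,W_i)$ with respect to the uniform distribution is then $\Lambda=\prod_{j\le i}(1+\xi_j)$.

Now work under the uniform distribution. Given the previous words, $\xi_j$ has mean 0 and second moment at most $2\eta^2q^{-L}$, and $|\xi_j|\le\eta$. Since $(n+1)\eta\le1$,

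$$(1+\xi_j)^{n+1}\le\exp((n+1)\xi_j)\le1+(n+1)\xi_j+(n+1)^2\xi_j^2 .$$

Taking conditional expectations one round at a time gives

$$\mathbf E[\Lambda^{n+1}]\le\exp\big(8n^2\eta^2q^{-L}N\big)=\exp(1)<3 .$$

By Hölder's inequality and the bound $f^{1+1/n}\le f$,

$$\mathbf E[f(Y_i)]=\mathbf E[\Lambda f(X_i)]\le3^{1/(n+1)}\,\mathbf E[f(X_i)]^{n/(n+1)}.$$

Rearranging proves the lemma. □

### 3.3 Bounding the absorption time

**Proof of Theorem 1.** By Lemma 3, there is a second partition of $V$, into at most $k'=36a^3\lambda$ cells of diameter at most $3a$. We use this partition in Lemma 4, so that

$$b=12(3a\rho+k')=O(a^3\lambda).$$

Take $i$ from Lemma 6, and let $f=p_{t_i+b}$. By (4),

$$\mathbf E[f(Y_{i-1})]=\mathbf E\Big[2^{-\dim U_{i-1}}\sum_{x\in A_{i-1}}p_{t_i+b}(x)\Big].$$

Since $F_i$ is independent of $A_{i-1}$, Lemma 4 applies conditionally on $A_{i-1}$. Together with Lemma 6, it gives

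$$\begin{aligned}\mathbf E[f(Y_{i-1})]&\ge2^{-r-4}\,n^{-3b}\,\mathrm{Prob}\big[\dim U_{i-1}\le r+4,\ \delta_{F_i}(A_{i-1})\le\rho\big]\\&\ge2^{-r-6}\,n^{-3b}.\end{aligned}$$

As $r\le n$, Lemma 7 now yields

$$\mathbf E[f(X_{i-1})]\ge2^{-r-15}\,n^{-6b}.$$

By the Markov property, the left side equals $p_t(x_0)$, where

$$t=(i-1)(L+\ell)+t_i+b\le\ell\,\big(N(L+1)+b\big).$$

Neither this bound on $t$ nor the bound on the probability depends on $x_0$. Hence (1) gives

$$T(G)\le\ell\,2^r\cdot2^{15}n^{6b}\big(N(L+1)+b\big).$$

Using Lemma 5(a) and $\log N=O(a^2\lambda)$, we conclude that

$$\log T(G)\le n-h+O(a^3\lambda^2)=n-h+O\big(h^{3/4}\lambda^2+\lambda^5\big).$$

For the last assertion, note that for any fixed $C$ we have $Ch^{3/4}\lambda^2\le h/2$ unless $h=O(\lambda^8)$. In that case $h^{3/4}\lambda^2=O(\lambda^8)$ as well. □

## 4 Slow absorption on complete bipartite graphs

In this section we prove Theorem 2. Mossel and Roch [9] reduced the process on a star to a birth-and-death chain, which they compared with a walk of constant bias. To obtain the base 2 we use the chain itself.

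The *Ehrenfest chain* on $\{0,\dots,s\}$ moves from $i$ to $i-1$ with probability $i/s$, and otherwise to $i+1$. Its stationary distribution is $\binom si2^{-s}$. Consequently an excursion from 0 has expected length $2^s$, and makes $\binom si$ visits to $i\ge1$ on average.

**Lemma 8** *In $K_{j,s}$, count the defectors on the side of size $s$. Observed at the steps when it changes, this number follows the Ehrenfest chain until absorption.*

**Proof.** Let $v$ be on that side. Playing $\{u,v\}$ changes the value at $v$ exactly when $u$ defects. The probability that $v$ changes at the next step is therefore the number of defectors on the other side, divided by $js$. This is the same for all $v$. So, given the past and given that one of the $s$ vertices changes, that vertex is uniformly distributed. □

**Proof of Theorem 2.** Put $s=n-j$. Start with the side of size $s$ cooperating and the other side defecting. The first step begins an excursion of the Ehrenfest chain from 0, and absorption cannot occur before this excursion ends. Hence $T(K_{j,s})\ge2^s$.

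Now let $j=1$, so that $s=n-1$, and keep the same initial state. Every step taken while the centre defects moves the Ehrenfest chain. A move from $i$ to $i-1$ also makes the centre cooperate. If $i=1$, the process is then absorbed. If $i\ge2$, the leaves stay unchanged until the centre defects again, which takes $s/(i-1)$ steps on average. The expected number of moves from $i$ to $i-1$ is $\binom si\,i/s$. Therefore

$$\mathbf E[\tau]=2^s+\sum_{i=2}^s\binom si\frac i{i-1}=2^n-n+\sum_{i=2}^s\binom si\frac1{i-1}.$$

The last sum is at least $\binom{n-1}2\ge n$, so $T(K_{1,n-1})\ge2^n$.

For the final assertion, let $c_i=\binom{s-1}i$ and $m=\lfloor s/2\rfloor$. By the gambler's ruin formula for birth-and-death chains, the Ehrenfest chain started at $i_0\in\{1,\dots,m\}$ reaches 0 before $m$ with probability

$$\sum_{i=i_0}^{m-1}c_i^{-1}\Big/\sum_{i=0}^{m-1}c_i^{-1}.$$

The denominator is at least 1. So this probability is $O(1/n)$ for every $i_0\ge1$, and it is $O(\sqrt n\,2^{-n})$ for $i_0=m-1$.

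In any nonzero initial state, either some leaf defects or one does so after the first step. Absorption within $t$ steps then requires one of two events. Either the chain reaches 0 before its first visit to $m$, or one of its first $t$ moves from $m$ to $m-1$ leads to 0 before a return to $m$. Thus

$$\mathrm{Prob}[\tau\le t]=O\big(1/n+t\sqrt n\,2^{-n}\big).$$

Taking $t=\lfloor2^n/n\rfloor$ completes the proof. □

## 5 Other topics

Our bounds on the worst case differ by a factor $2^{O(\log^8n)}$, and we have not tried to optimise the exponent 8. We do not know whether the factor can be made polynomial, or whether the star is exactly the slowest graph for large $n$.

Theorem 1 also shows that $T(G)=2^{n-o(n)}$ forces $h(G)=o(n)$. Theorem 2 gives the converse for complete bipartite graphs. It would be interesting to know whether the converse holds for all connected graphs.
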